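# From Qualitative Proofs to Quantitative Bounds in Full First-Order Conditional Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern showed that a qualitative proof in the universal fragment of first-order conditional logic can be converted to a quantitative one. The loss in his conversion can be exponential in the length of the proof. A bound that does not depend on length is given here. Suppose that $\varphi\to\psi$ is proved from closed assumptions $\forall x_1\ldots\forall x_{k_i}(\varphi_i\to\psi_i)$, where all these antecedents and consequents are first-order, using at most $w\ge1$ free variables per line. If the assumptions have errors at most $r_i$, then the conclusion has error at most $\sum_i w^{k_i}r_i$. The proof may use the full logic, and the bound is optimal in the worst case. Conversion is then extended to arbitrary formulas. The loss is still a constant factor, but this factor can be nonelementary in the size of the proof. A sound and complete finitary axiomatization of the quantitative logic is also given.

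## 1 Introduction

A correctness proof for a security protocol often ends with an asymptotic guarantee: the probability of a successful attack is negligible in the security parameter. Someone who has to choose a key length needs a number. Since asymptotic arguments are easier to find and to check, it is natural to ask how good a number can be extracted from one.

Halpern (2008) studied this question in the first-order conditional logic of Friedman, Halpern, and Koller (2000), interpreted over sequences of probability measures as in $\epsilon$-semantics (Adams 1975; Goldszmidt, Morris, and Pearl 1993). The qualitative formula $\varphi\to\psi$ says that the *error* $\Pr_n(\neg\psi\mid\varphi)$ is negligible. The quantitative formula $\varphi\to^r\psi$ says that it is eventually at most $r$. Halpern gave a calculus for *universal conditionals*, the formulas $\forall x_1\ldots\forall x_k(\varphi\to\psi)$ with $\varphi$ and $\psi$ first-order. His conversion theorem starts from a derivation of $\varphi\to\psi$ in this calculus and a target $r$. It finds, in polynomial time, error bounds for the assumptions that make $\varphi\to^r\psi$ derivable. (The journal version (Halpern 2017) uses somewhat different axioms. My comparisons are with the 2008 version.)

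This leaves three questions. The conversion divides the error budget whenever two lines are combined, so it can lose a factor exponential in the length of the derivation. Is that necessary? The conversion does not apply to proofs that use negated or nested conditionals, or alternating quantifiers over conditionals. Can such proofs be converted? Finally, Halpern doubted that his quantitative rules were complete, and had no candidate for a complete system. Is there one?

In the propositional case, Adams (1975) showed that each assumption need be paid for only once, however often it is used. This does not settle the first question, because a short proof with quantified lemmas can unfold into exponentially many *different* instances of one assumption. The protocol logic of Datta et al. (2015) follows Halpern in accumulating errors along the proof. Baelde et al. (2024) improve bounds exponentially by rewriting a class of asymptotic proofs in a different logic, that of the Squirrel prover.

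The main result of this paper (Theorem 4.2) is that, for universal assumptions and a conclusion of the same form, it suffices to count variables. A closed assumption with $k$ quantifiers has to be paid for at most $w^k$ times, where $w$ bounds the number of free variables in a line. The intermediate formulas are unrestricted, and so is the length of the proof. For fixed assumptions, the loss is therefore polynomial in the size of the proof, and it is constant if the number of variables is bounded. The coefficient $w^k$ cannot be lowered (Proposition 4.3).

I then drop the restrictions on the assumptions and the conclusion. A formula is provable iff, for some constant $K$ and all $r<1/K$, it remains valid when its negative conditionals are given error $r$ and its positive conditionals error $Kr$ (Theorem 4.4; nested antecedents need some care). The constant can be computed from a proof. However, one assumption with an existential quantifier under universal ones can force $K$ to be a tower of exponentials (Theorem 4.5).

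I also answer the third question, for the full quantitative language (Theorem 3.3). The key axiom comes from linear programming duality, which Paris and Simmonds (2009) and Atserias, Balcázar, and Piceno (2019) used for propositional conditionals with a common threshold. By contrast, the usual first-order logics of probability cannot be axiomatized (Abadi and Halpern 1994).

Section 2 gives the definitions, Section 3 the axiom systems and their completeness, and Section 4 the conversion theorems.

## 2 First-Order Conditional Logic

The syntax and semantics are those of Halpern (2008). Let $\mathcal T$ be a finite vocabulary and $\Lambda$ a set of first-order sentences over $\mathcal T$. The language $\mathcal L_C$ is generated from the atomic formulas, including equations and $\mathit{false}$, by the Boolean connectives, the quantifiers, and $\to$. The language $\mathcal L_{C,q}$ has the operators $\to^r$, for $r\in[0,1]$, in place of $\to$. I call $r$ the *label*.

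Material implication is written $\Rightarrow$, and $\mathit{true}$ is $\neg\mathit{false}$. Formulas that differ only in the names of bound variables are identified. I write $\Box\varphi$ for $\mathit{true}\to\varphi$. I write $N\varphi$ for $\neg\varphi\to\mathit{false}$ in $\mathcal L_C$, and for $\neg\varphi\to^0\mathit{false}$ in $\mathcal L_{C,q}$.

A *PS structure* $M$ consists of a nonempty domain $D$, a set $W$ of worlds, a $\mathcal T$-structure on $D$ for each world, and probabilities $\Pr_1,\Pr_2,\ldots$ on $W$. Only finite additivity is used below. Since a finitely additive probability extends to all subsets, I take all sets of worlds to be measurable. The countermodels that I construct have finitely supported measures. For $E,F\subseteq W$, let
$$e_n(E,F)=\Pr\nolimits_n(E-F)/\Pr\nolimits_n(E),$$
with $e_n(E,F)=0$ if $\Pr_n(E)=0$.

A *$D$-sentence* is the result of replacing the free variables of a formula by elements of $D$, its *parameters*. A parameter denotes itself at every world, whereas the symbols of $\mathcal T$ may change their meaning from world to world. Let $[\![\alpha]\!]$ be the set of worlds where the $D$-sentence $\alpha$ is true. Atomic formulas, connectives, and quantifiers have their usual meaning. A conditional is true either at all worlds or at none. Writing $e_n$ for $e_n([\![\alpha]\!],[\![\beta]\!])$:

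- under the *limit semantics*, $\alpha\to\beta$ is true if $e_n$ tends to $0$;
- under the *super-polynomial semantics*, $\alpha\to\beta$ is true if $n^ke_n$ tends to $0$ for every $k$;
- $\alpha\to^r\beta$ is true if $e_n\le r$ for all sufficiently large $n$.

Let $\mathcal{PS}(\Lambda)$ be the class of PS structures all of whose worlds satisfy $\Lambda$. A formula is *valid* if it is true at every world of every such structure, under every valuation. A formula is *rigid* if it is built from conditionals, equations between variables, and $\mathit{false}$ by connectives and quantifiers. The truth of a rigid formula does not depend on the world.

## 3 Axioms for Qualitative and Quantitative Reasoning

Both axiom systems extend the following *base system*.

- **$\Lambda$-AX.** All first-order consequences of $\Lambda$.
- **C0.** All instances of propositional tautologies.
- **C6.** $\neg N\mathit{false}$.
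- **F1.** $\forall x\varphi\Rightarrow\varphi[x/t]$, where no variable of $t$ is captured, and $t$ must be a variable if $\varphi$ contains a conditional.
- **F2.** $\forall x(\varphi\Rightarrow\psi)\Rightarrow(\forall x\varphi\Rightarrow\forall x\psi)$.
- **F3.** $\varphi\Rightarrow\forall x\varphi$, if $x$ is not free in $\varphi$.
- **F4.** $x=y\Rightarrow(\varphi\Rightarrow\varphi')$, where $\varphi'$ has free occurrences of $y$ in place of some free occurrences of $x$ in $\varphi$.
- **RIG.** $\rho\Rightarrow N\rho$, if $\rho$ is rigid.
- **MP.** From $\varphi$ and $\varphi\Rightarrow\psi$ infer $\psi$.
- **Gen.** From $\varphi$ infer $\forall x\varphi$.

A set of formulas is *consistent* in a system if no finite conjunction of its members has a provable negation.

### 3.1 Qualitative Reasoning

The system AX adds the following versions of the KLM rules (Kraus, Lehmann, and Magidor 1990).

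- **C1.** $\varphi\to\varphi$.
- **C2.** $(\varphi\to\psi_1)\wedge(\varphi\to\psi_2)\Rightarrow(\varphi\to(\psi_1\wedge\psi_2))$.
- **C3.** $(\varphi_1\to\psi)\wedge(\varphi_2\to\psi)\Rightarrow((\varphi_1\vee\varphi_2)\to\psi)$.
- **C4.** $(\varphi_1\to\varphi_2)\wedge(\varphi_1\to\psi)\Rightarrow((\varphi_1\wedge\varphi_2)\to\psi)$.
- **R1.** From $\varphi_1\Leftrightarrow\varphi_2$ infer $(\varphi_1\to\psi)\Leftrightarrow(\varphi_2\to\psi)$.
- **R2.** From $\psi_1\Rightarrow\psi_2$ infer $(\varphi\to\psi_1)\Rightarrow(\varphi\to\psi_2)$.

AX contains the system $\mathrm{AX}_C^\Lambda$ of Halpern (2008). The one substantial change is RIG, which $\mathrm{AX}_C^\Lambda$ has only for conditionals, negated conditionals, and $x\ne y$ (as C5 and F5).

Some such change is needed for completeness. For $\Lambda=\emptyset$, the valid formula
$$\forall x\forall y(x=y)\Rightarrow N\forall x\forall y(x=y)$$
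does not follow from the axioms listed there. To see this, take worlds $u_0$ and $u_1$ with domains $\{a\}$ and $\{a,b\}$. Let variables at a world range over its own domain, and make $\varphi\to\psi$ true at either world iff $\varphi\Rightarrow\psi$ is true at $u_1$. The axioms of $\mathrm{AX}_C^\Lambda$ hold at both worlds and its rules preserve this, but the formula fails at $u_0$. I therefore prove the qualitative completeness theorem that I need, by a construction that also serves for the quantitative one.

A conditional can be read as an atomic formula $C(x_1,\ldots,x_k)$. Here $x_1,\ldots,x_k$ lists its free occurrences of variables, with repetitions, and the predicate $C$ is determined by what remains when those occurrences are erased. Let $\mathcal R$ be the set of these predicates. Every formula then becomes a first-order formula over $\mathcal R\cup\mathcal T$, and the rigid formulas become exactly the formulas over $\mathcal R$.

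**Lemma 3.1:** *Let $S$ be a system in a countable language that includes the base system and satisfies*
$$\text{if } S\vdash\alpha\Rightarrow\beta,\text{ then } S\vdash N\alpha\Rightarrow N\beta.\tag{1}$$
*If $\Gamma$ is consistent in $S$, there are a countable $\mathcal R$-structure $\mathfrak R$, with domain $D$, and a countable set $W$ of $\mathcal T$-structures on $D$ such that:*

*(a) for each $u\in W$, the combined structure $(\mathfrak R,u)$ satisfies all theorems of $S$ under all valuations;*

*(b) some $(\mathfrak R,u)$ satisfies $\Gamma$ under some valuation;*

*(c) if a $D$-sentence $\theta$ is true in $(\mathfrak R,u)$ for all $u\in W$, then $N\theta$ is true in $\mathfrak R$.*

**Proof:** Let Th be the set of universal closures of theorems of $S$. Henkin's construction, with fresh variables as witnesses, shows that every consistent set is satisfied in a countable first-order model of Th. The restriction on F1 does no harm, since the domain consists of classes of variables and $\exists y(y=t)$ is an axiom for fresh $y$. Let $\mathfrak A_0$ be such a model for $\Gamma$.

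I construct countable structures $\mathfrak A_j$ over $\mathcal R$ and $j+1$ disjoint copies of $\mathcal T$, with Th holding for each copy. Suppose that $N\theta(\bar a)$ is false in $\mathfrak A_j$, where $\bar a$ lists the distinct parameters. Let $T$ be the complete theory of $\mathfrak A_j$ in the vocabulary $\mathcal R\cup\{\bar a\}$.

I claim that $T\cup\mathrm{Th}\cup\{\neg\theta(\bar a)\}$ is satisfiable. Otherwise, by compactness and the first paragraph, $S\vdash\rho(\bar x)\Rightarrow\theta(\bar x)$ for some $\rho(\bar a)\in T$. Since $\rho$ is rigid, RIG and (1) give $S\vdash\rho\Rightarrow N\theta$. This contradicts the choice of $\theta(\bar a)$.

Write this satisfiable theory using a new copy of $\mathcal T$. It shares with the elementary diagram of $\mathfrak A_j$ only the vocabulary of $T$. Robinson's joint consistency theorem says that two satisfiable theories containing the same complete theory of their common vocabulary have a satisfiable union (Chang and Keisler 1990). Let $\mathfrak A_{j+1}$ be a countable model of the union. It extends $\mathfrak A_j$ elementarily in the old vocabulary, and $\theta(\bar a)$ fails for the new copy.

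Only countably many sentences $\theta(\bar a)$ arise, so the steps can be scheduled to treat each of them. In the union of the chain, let $\mathfrak R$ be the $\mathcal R$-part, and let $W$ consist of the interpretations of the copies of $\mathcal T$. The elementary chain theorem gives (a)–(c). ∎

Both completeness proofs continue in the same way. Let $\|\alpha\|=\{u\in W:(\mathfrak R,u)\models\alpha\}$. It suffices to choose measures on $W$ so that each conditional $D$-sentence, evaluated on the sets $\|\cdot\|$ of its antecedent and consequent, has the truth value that it has in $\mathfrak R$. Induction then gives $[\![\alpha]\!]=\|\alpha\|$ for all $\alpha$, so $\Gamma$ is satisfied in a member of $\mathcal{PS}(\Lambda)$.

List the conditional $D$-sentences that are true in $\mathfrak R$ as $c_1,c_2,\ldots$. List the false ones, which exist by C6, as $d_1,d_2,\ldots$, with each appearing infinitely often. To define $\Pr_n$, regard the antecedents and consequents of $c_1,\ldots,c_n,d_n$ as propositional letters. Call a truth assignment to these letters *realized* if some world induces it. Let $\theta_n$ be a Boolean combination of the letters that holds at exactly the realized assignments. By (c), $N\theta_n$ is true in $\mathfrak R$. A probability on the realized assignments yields one on $W$, by choosing one world for each assignment.

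**Theorem 3.2:** *AX is sound and complete for both qualitative semantics. Moreover, every unprovable formula has a countermodel in $\mathcal{PS}(\Lambda)$ in which each conditional $D$-sentence either has error at most $2^{-n}$ for all large $n$, or has error at least $1-2^{-n}$ for infinitely many $n$.*

**Proof:** RIG and F4 are clearly sound, and soundness of the rest is shown by Halpern (2008).

To verify (1), suppose that $\alpha\Rightarrow\beta$ is provable. From $\neg\alpha\to\mathit{false}$, we get $\neg\alpha\to\neg\beta$ by R2, then $(\neg\alpha\wedge\neg\beta)\to\mathit{false}$ by C4, and then $\neg\beta\to\mathit{false}$ by R1. So Lemma 3.1 applies to the negation of an unprovable formula.

I use the propositional completeness theorem (Adams 1975; Friedman and Halpern 2001). It says that if a propositional conditional $d$ does not follow from finitely many others by the KLM rules, then there is a sequence of probabilities on truth assignments along which their errors tend to $0$ and the error of $d$ does not.

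By (a), $d_n$ does not follow from $c_1,\ldots,c_n,N\theta_n$ by these rules. Take such a sequence. The error of $N\theta_n$ is always $0$ or $1$, so the measures are eventually concentrated on realized assignments. For some $\eta\in(0,1]$, infinitely many of them give $d_n$ error at least $\eta$.

Put $L=2^n/\eta$. Choose one of the latter measures that is concentrated on realized assignments and gives each $c_i$, $i\le n$, error at most $2^{-n}/L$. Multiply by $L$ the weights of the assignments where the antecedent of $d_n$ holds and its consequent fails, and normalize. No error grows by more than a factor of $L$, and the error of $d_n$ becomes at least $1-1/(L\eta)=1-2^{-n}$. Let this measure be $\Pr_n$. The resulting sequence has the stated property, and gives every conditional the required truth value under both semantics. ∎

### 3.2 Quantitative Reasoning

Let $c$ be a conditional $\alpha\to^r\beta$ with $\alpha$ and $\beta$ propositional. Its *payoff* $g_c$ is the function on truth assignments whose value is $r$ where $\alpha\wedge\beta$ holds, $r-1$ where $\alpha\wedge\neg\beta$ holds, and $0$ elsewhere. A measure gives $c$ error at most $r$ iff it gives $g_c$ nonnegative expectation.

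The system $\mathrm{AX}_q$ adds one rule and one axiom scheme to the base system.

- **NEC.** From $\varphi$ infer $N\varphi$.
- **LIN.** All substitution instances of $c_1\wedge\cdots\wedge c_m\Rightarrow c$, where $m\ge0$ and there are $\lambda_1,\ldots,\lambda_m\ge0$ such that $\sum_i\lambda_ig_{c_i}\le g_c$ at every truth assignment.

For rational labels, the side condition can be decided by linear programming. For example, if $r\le 2/3$ and each of three events fails with probability at most $r$, the weights $\lambda_i=1/2$ show that a majority of them fail with probability at most $3r/2$.

**Theorem 3.3:** *Let $\Gamma\cup\{\varphi\}\subseteq\mathcal L_{C,q}$ be countable. The following are equivalent:*

*(a) $\mathrm{AX}_q\vdash\bigwedge\Gamma_0\Rightarrow\varphi$ for some finite $\Gamma_0\subseteq\Gamma$;*

*(b) in $\mathcal{PS}(\Lambda)$, every world and valuation satisfying $\Gamma$ satisfies $\varphi$.*

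**Proof:** LIN is sound by linearity of expectation, since finitely many inequalities that each hold eventually hold together eventually. Soundness of the rest is immediate.

Suppose that (a) fails, so that $\Gamma\cup\{\neg\varphi\}$ is consistent. Restrict the language to the countably many labels in this set, together with $0$. The formula $N\alpha\wedge N(\alpha\Rightarrow\beta)\Rightarrow N\beta$ is an instance of LIN, with both weights $1$. With NEC this gives (1), so Lemma 3.1 applies.

I claim that some probability on the realized assignments gives $g_{c_1},\ldots,g_{c_n}$ nonnegative expectation and $g_{d_n}$ negative expectation. If not, Farkas' lemma provides $\lambda_i\ge0$ such that $\sum_{i\le n}\lambda_ig_{c_i}\le g_{d_n}$ at all realized assignments. The payoff of $N\theta_n$ is $0$ at these assignments and $-1$ at the finitely many others. Thus, for sufficiently large $\lambda$,
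$$\sum_{i\le n}\lambda_ig_{c_i}+\lambda g_{N\theta_n}\le g_{d_n}$$
holds everywhere. By LIN and Lemma 3.1(a), $d_n$ is true in $\mathfrak R$, a contradiction.

Let $\Pr_n$ be the probability given by the claim. Each $c_i$ meets its bound for all $n\ge i$, and each false conditional violates its bound infinitely often. Hence $\Gamma\cup\{\neg\varphi\}$ is satisfiable. ∎

The proof shows why the obstacles in first-order probability logic do not arise here. A conditional has to hold only eventually, so each measure has only finitely many constraints to meet.

## 4 Converting Qualitative Proofs

The conversion theorems use a form of the quasi-conjunction of Adams (1975). A *certificate* is a pair $p=(U,B)$ with $B\subseteq U\subseteq W$. Its error is $e_n(p)=\Pr_n(B)/\Pr_n(U)$, or $0$ if $\Pr_n(U)=0$. The *join* of two certificates is
$$(U,B)\sqcup(U',B')=(U\cup U',B\cup B'),$$
and the empty join is $\mathbf 0=(\emptyset,\emptyset)$. Join is associative, commutative, and idempotent. Say that $(U,B)$ *covers* $(E,F)$ if
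$$E-F\subseteq B\quad\text{and}\quad U-B\subseteq E\cap F.$$
The following lemma is essentially due to Adams.

**Lemma 4.1:**

*(a) $e_n(p\sqcup p')\le e_n(p)+e_n(p')$.*

*(b) If $p$ covers $(E,F)$, then $e_n(E,F)\le e_n(p)$. The certificate $(E,E-F)$ covers $(E,F)$ and gives equality.*

*(c) If $E\subseteq F$, then $\mathbf 0$ covers $(E,F)$. If $p$ covers $(E,F)$ and $F\subseteq F'$, then $p$ covers $(E,F')$.*

*(d) Suppose that $p$ covers $(E,F)$. If $p'$ covers $(E,F')$, then $p\sqcup p'$ covers both $(E,F\cap F')$ and $(E\cap F,F')$. If $p'$ covers $(E',F)$, then $p\sqcup p'$ covers $(E\cup E',F)$.*

**Proof:** For (a), $\Pr_n(B\cup B')\le e_n(p)\Pr_n(U)+e_n(p')\Pr_n(U')$, which is at most $(e_n(p)+e_n(p'))\Pr_n(U\cup U')$. For (b), the function $x/(x+y)$, taken to be $0$ when $x=0$, is nondecreasing in $x\ge0$ and nonincreasing in $y\ge0$. Part (c) is immediate.

For (d), let $X=(U\cup U')-(B\cup B')$, a subset of $(U-B)\cup(U'-B')$. In the first case, $X\subseteq E$ and $E-(F\cap F')\subseteq B\cup B'$. Hence $X\subseteq E\cap F\cap F'$, and both claims follow. In the second case, $X\subseteq(E\cup E')\cap F$ and $(E\cup E')-F\subseteq B\cup B'$. ∎

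### 4.1 Universal Assumptions

The *width* of a proof in AX is the largest number of free variables in a line justified by C2, C3, C4, R1, or R2. Bound variables are not counted, nor are the variables in other lines.

A formula is *positive* if it is built by $\wedge,\vee,\forall,\exists$ from first-order formulas and conditionals with first-order antecedent and consequent. In particular, universal conditionals are positive. For positive $\chi$, let $\chi^r$ be the result of giving every conditional the label $r$.

**Theorem 4.2:** *For $i=1,\ldots,m$, let $\delta_i=\forall x_1\ldots\forall x_{k_i}(\varphi_i\to\psi_i)$ be a universal conditional, and let $h$ be the number of variables free in $\delta_1,\ldots,\delta_m$. Let $\chi$ be positive. Suppose that $\delta_1\wedge\cdots\wedge\delta_m\Rightarrow\chi$ has a proof in AX of width at most $w$, where $w\ge1$. If $r_1,\ldots,r_m\ge0$ and*
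$$r=\sum_{i=1}^m(w+h)^{k_i}r_i<1,$$
*then $\delta_1^{r_1}\wedge\cdots\wedge\delta_m^{r_m}\Rightarrow\chi^r$ is valid, and provable in $\mathrm{AX}_q$.*

The idea is to reinterpret a conditional as saying that it follows from the instances of the assumptions over a small set containing its parameters. By symmetry, it makes no difference which small set is used. Two lemmas can therefore always be moved to the same set before they are combined, and the set never has to grow.

**Proof:** By Theorem 3.3, it suffices to prove validity. Fix $M\in\mathcal{PS}(\Lambda)$, with domain $D$, and a valuation $V$ under which all the $\delta_i^{r_i}$ hold.

I may assume that $W$ is the set of *all* $\mathcal T$-structures on $D$ that satisfy $\Lambda$. Indeed, transferring the measures along the map that sends a world to its structure preserves truth. Permutations of $D$ now act on $W$, by transporting structures, and on $D$-sentences, by moving parameters. They need not preserve the measures.

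Let $Z$ be the set of values that $V$ gives to the free variables of the $\delta_i$. A *window* is a set $A$ with
$$Z\subseteq A\subseteq D\quad\text{and}\quad |A|=\min(|Z|+w,|D|).$$
Windows are nonempty, and every set of at most $w$ elements is contained in one.

An *instance over $A$* is a $D$-sentence obtained from some $\varphi_i\to\psi_i$ by replacing $x_1,\ldots,x_{k_i}$ by elements of $A$, and the other free variables by their values under $V$. An *instance* is an instance over $D$. The certificate of an instance $\alpha\to\beta$ is $([\![\alpha]\!],[\![\alpha\wedge\neg\beta]\!])$.

For a window $A$, let $\mathcal C_A$ consist of the joins of all sets of certificates of instances over $A$. It contains $\mathbf 0$ and is closed under join. Since $\delta_i$ has at most $(w+h)^{k_i}$ instances over $A$, Lemma 4.1(a) gives
$$e_n(p)\le r\quad\text{for all }p\in\mathcal C_A\text{ and all sufficiently large }n.\tag{2}$$

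I define a set $\langle\alpha\rangle\subseteq W$ for each $D$-sentence $\alpha$ of $\mathcal L_C$, by recursion. Atomic sentences, connectives, and quantifiers are treated as usual, with quantifiers ranging over all of $D$. So $\langle\alpha\rangle=[\![\alpha]\!]$ for first-order $\alpha$. Let $\langle\alpha\to\beta\rangle$ be $W$ if $\alpha\to\beta$ is *accepted*, and $\emptyset$ otherwise. Acceptance depends on the set $S$ of parameters of $\alpha\to\beta$.

- If $S$ is contained in a window, then $\alpha\to\beta$ is accepted iff, for some window $A\supseteq S$, some member of $\mathcal C_A$ covers $(\langle\alpha\rangle,\langle\beta\rangle)$.
- Otherwise, $\alpha\to\beta$ is accepted iff it is an instance or $\langle\alpha\rangle\subseteq\langle\beta\rangle$.

Three facts follow at once.

(i) If $\langle\alpha\rangle\subseteq\langle\beta\rangle$, then $\alpha\to\beta$ is accepted, by Lemma 4.1(c).

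(ii) Every instance is accepted. If its parameters lie in a window $A$, it is an instance over $A$, and its own certificate covers it.

(iii) If $\alpha\to\beta$ is accepted, then $e_n(\langle\alpha\rangle,\langle\beta\rangle)\le r$ eventually. This follows from (2), Lemma 4.1(b), and $r_i\le r$.

Next, let $g$ be a permutation of $D$ that fixes $Z$ pointwise. It maps windows to windows, instances to instances, and $\mathcal C_A$ onto $\mathcal C_{gA}$. It also preserves inclusion and covering. The definition of acceptance does not mention the measures, so induction on $\alpha$ gives
$$\langle g\alpha\rangle=g\langle\alpha\rangle.\tag{3}$$

Suppose that windows $A$ and $A'$ both contain the set $S$ of parameters of $\alpha\to\beta$. They are finite sets of the same size, so some permutation $g$ fixes $S\cup Z$ pointwise and maps $A'$ onto $A$. By (3), $g$ fixes the sets $\langle\alpha\rangle$ and $\langle\beta\rangle$. Thus, if $p\in\mathcal C_{A'}$ covers this pair, so does $gp\in\mathcal C_A$. This proves:

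(iv) For *every* window $A$ containing its parameters, $\alpha\to\beta$ is accepted iff some member of $\mathcal C_A$ covers $(\langle\alpha\rangle,\langle\beta\rangle)$.

I now show, by induction along the given proof, that $\langle\sigma\rangle=W$ for every $D$-sentence $\sigma$ obtained from a line.

For $\Lambda$-AX, this holds because all worlds satisfy $\Lambda$. For C0, F1–F4, MP, and Gen, the usual first-order arguments apply. In particular, in F1 a variable substituted for $x$ just becomes a parameter. In F4, if $x$ and $y$ receive the same parameter, then $\varphi$ and $\varphi'$ become the same sentence.

C1 follows from (i). So does RIG: a rigid $\rho$ has $\langle\rho\rangle\in\{\emptyset,W\}$, and in the latter case $\langle\neg\rho\rangle=\emptyset$. C6 follows from (iii), since $e_n(W,\emptyset)=1>r$.

If the line is justified by C2, C3, C4, R1, or R2, then $\sigma$ has at most $w$ parameters. Choose one window $A$ containing them all. By (iv), each of the outermost conditionals of $\sigma$ is accepted iff its pair of sets is covered by a member of this same $\mathcal C_A$. Since $\mathcal C_A$ is closed under join, Lemma 4.1(d) gives C2–C4. For R1, the induction hypothesis says that the two antecedents define the same set. For R2, it gives an inclusion between the consequents, and Lemma 4.1(c) applies. This completes the induction.

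Apply this to the last line, with parameters given by $V$. By (ii), $\langle\delta_i\rangle=W$ for each $i$, so $\langle\chi\rangle=W$. By (iii) and induction on positive formulas, $\langle\chi\rangle\subseteq[\![\chi^r]\!]$. Hence $\chi^r$ is true at every world. ∎

To reach a target $r<1$, it suffices to take $r_i=r/(m(w+h)^{k_i})$. For rational $r$, these numbers can be computed from the proof in polynomial time. Any other division of the budget allowed by the theorem works too. Applied to a constant sequence of measures, the theorem also gives the bound separately for each value of the security parameter. I make no claim about the length of the $\mathrm{AX}_q$ proof; the qualitative proof itself certifies the bound.

Halpern also allows first-order assumptions that hold at all worlds. A closed one can be put in $\Lambda$. For an open one, $\sigma$, we can use the universal conditional $N\sigma$ with label $0$.

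For an example, let $\Lambda$ contain $\forall x\forall y\forall z(P_j(x,y)\wedge P_j(y,z)\Rightarrow P_{j+1}(x,z))$ for each $j<\ell$. From $\forall x\forall z\,\Box P_j(x,z)$ we can derive $\forall x\forall z\,\Box P_{j+1}(x,z)$ by instantiating twice, conjoining, weakening, and generalizing. Over $\ell$ such steps, Halpern's conversion loses a factor of $2^\ell$. Unfolding the proof with a fresh $y$ at each step and applying Adams' bound loses the same factor. But the proof has width $3$, so Theorem 4.2 loses a factor of $9$, whatever $\ell$ is.

For a particular proof, line-by-line accounting may do better than Theorem 4.2. In the worst case, however, the theorem is exact. To show this, I use two derived principles, neither of which needs additional variables.

- **D1.** If $\alpha_1\wedge\cdots\wedge\alpha_j\Rightarrow\beta$ is an instance of $\Lambda$-AX, then $\Box\alpha_1\wedge\cdots\wedge\Box\alpha_j\Rightarrow\Box\beta$ is provable, by C2 and R2.
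- **D2.** If $\rho$ is rigid, then $\rho\Rightarrow\Box\rho$ is provable. From $\rho$, RIG and R2 give $\neg\rho\to\rho$. Now use C1, C3, and R1.

**Proposition 4.3:** *For all $w\ge1$ and $k_1,\ldots,k_m$, there are a theory $\Lambda$, closed $\delta_1,\ldots,\delta_m$, and a closed conditional $\chi$ satisfying the hypotheses of Theorem 4.2 such that $\bigwedge_i\delta_i^{r_i}\Rightarrow\chi^s$ is invalid whenever $s<\sum_iw^{k_i}r_i<1$.*

**Proof:** Let $\Lambda$ say that there are exactly $w$ elements, and let $P_i$ be a predicate of arity $k_i$. Take
$$\delta_i=\forall\bar x\,\Box P_i(\bar x),\qquad\chi=\Box\bigwedge_i\forall\bar x\,P_i(\bar x).$$
Let $\sigma$ say that $y_1,\ldots,y_w$ are distinct. From $\sigma$ we get $\Box\sigma$ by D2. Instantiate each $\delta_i$ at all tuples from $y_1,\ldots,y_w$. Then D1 gives $\chi$. Since $\exists\bar y\,\sigma$ is an axiom, this yields a proof of width at most $w$.

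Now take a domain of size $w$. For each $i$ and each $k_i$-tuple $\bar a$, take a world of probability $r_i$ in which $P_i(\bar a)$ is the only failure of any of the predicates. Give the remaining probability to a world with no failures, and use this measure for all $n$. Each $\delta_i^{r_i}$ holds, and $\chi$ has error exactly $\sum_iw^{k_i}r_i$. ∎

### 4.2 Arbitrary Formulas

Halpern noted that his form of the conversion theorem fails in the presence of negation: a proof of $\neg(\varphi\to\psi)$ need not yield $\neg(\varphi\to^s\psi)$ for a prescribed $s$. The remedy is to assign labels by polarity, so that a negated conclusion is treated like an assumption.

For $\varphi\in\mathcal L_C$, define $\varphi^{r,s}\in\mathcal L_{C,q}$ as follows. Read $\alpha\Rightarrow\beta$ as $\neg\alpha\vee\beta$. The translation leaves atomic formulas unchanged, commutes with $\wedge,\vee,\forall,\exists$, and satisfies
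$$(\neg\alpha)^{r,s}=\neg(\alpha^{s,r}),$$
$$(\alpha\to\beta)^{r,s}=\big((\alpha^{r,s}\wedge\beta^{r,s})\vee(\alpha^{s,r}\wedge\neg(\beta^{r,s}))\big)\to^s\beta^{r,s}.$$
The antecedent is split because enlarging $\alpha$ helps the conditional where $\beta$ holds and hurts it where $\beta$ fails. If $\alpha$ is first-order, the new antecedent is equivalent to $\alpha$. So, in the absence of nesting, the translation just gives negative occurrences the label $r$ and positive occurrences the label $s$.

**Theorem 4.4:** *For every $\varphi\in\mathcal L_C$, the following are equivalent:*

*(a) $\mathrm{AX}\vdash\varphi$;*

*(b) there is an integer $K\ge1$ such that $\mathrm{AX}_q\vdash\varphi^{r,Kr}$ for all $r\in[0,1/K)$;*

*(c) $\varphi^{r,s}$ is valid for some $r,s\in(0,1)$.*

*Moreover, a suitable $K$ can be computed from a proof of $\varphi$.*

**Proof:** Taking $r=1/(2K)$ shows that (b) implies (c).

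If (a) fails, take the countermodel from Theorem 3.2. In it, a conditional is true iff its error is eventually at most $t$, for any fixed $t\in(0,1)$. By induction, $\alpha$, $\alpha^{r,s}$, and $\alpha^{s,r}$ define the same set of worlds for every $D$-sentence $\alpha$ and all $r,s\in(0,1)$. So (c) fails.

To show that (a) implies (b), I adapt the way Parikh (1971) eliminates a predicate for feasible numbers. Consider a first-order language with three sorts: individuals, worlds, and certificates. Each symbol of $\mathcal T$ gets an additional world argument. There are also relations $U(p,u)$ and $B(p,u)$, a constant $\mathbf 0$, an operation $\sqcup$, and unary predicates $G,H,I$ on certificates.

For $X,Y\in\{G,H,I\}$, translate $\alpha\in\mathcal L_C$ to $\alpha_{X,Y}(u)$. In atomic formulas, supply the world argument $u$. The translation commutes with $\wedge,\vee,\forall,\exists$, and $(\neg\alpha)_{X,Y}=\neg(\alpha_{Y,X})$. Finally, $(\alpha\to\beta)_{X,Y}$ says that there is a $p$ with $Y(p)$ such that, for all worlds $v$,
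$$\alpha_{Y,X}(v)\wedge\neg\beta_{X,Y}(v)\Rightarrow B(p,v)$$
and
$$U(p,v)\wedge\neg B(p,v)\Rightarrow\alpha_{X,Y}(v)\wedge\beta_{X,Y}(v).$$
By induction, $\alpha_{X,Y}$ is antitone in its first subscript and monotone in its second.

Fix a proof of $\varphi$. Let $\Sigma$ be the conjunction of the universal closures of:

- $B(p,u)\Rightarrow U(p,u)$ and $\neg U(\mathbf 0,u)$;
- $U(p\sqcup p',u)\Leftrightarrow U(p,u)\vee U(p',u)$, and the same for $B$;
- $H(p)\Rightarrow\exists u\,\neg B(p,u)$;
- the translations of the finitely many instances of $\Lambda$-AX in the proof.

Consider also the following sentences.

- **I1.** $\forall p\,(G(p)\Rightarrow I(p))$.
- **I2.** $I(\mathbf 0)\wedge\forall p\forall p'\,(I(p)\wedge I(p')\Rightarrow I(p\sqcup p'))$.
- **I3.** $\forall p\,(I(p)\Rightarrow H(p))$.

In any model of $\Sigma$ and I1–I3, the formula $(\alpha\to\beta)_{I,I}$ says that a member of $I$ covers the pair of sets defined by $\alpha_{I,I}$ and $\beta_{I,I}$. It follows by induction that $\sigma_{I,I}$ holds universally for each line $\sigma$ of the proof. For C1–C4, R1, R2, and RIG, use I2 and parts (c) and (d) of Lemma 4.1, which do not involve measures. C6 holds because, by I3 and $\Sigma$, no member of $I$ covers $(W,\emptyset)$. The instances of $\Lambda$-AX are in $\Sigma$, and the remaining cases are first-order logic.

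Since $G\subseteq I\subseteq H$, monotonicity shows that $\varphi_{G,H}$ also holds universally. Let $\tau$ be a universal Skolem form of $\Sigma\wedge\exists\bar x\exists u\,\neg\varphi_{G,H}(u)$, where $\bar x$ lists the free variables of $\varphi$. Then $\tau$ does not mention $I$, and $\tau$ together with I1–I3 is unsatisfiable.

All these sentences are universal. Add a constant to any sort that lacks one. By Herbrand's theorem, there are ground terms $t_1,\ldots,t_K$, with $K\ge1$, such that
$$\{\tau,\ \mathrm{I2},\ \mathrm{I3}\}\cup\{G(t_j)\Rightarrow I(t_j):j\le K\}\tag{4}$$
is unsatisfiable. Such terms can be found by searching for a first-order refutation.

Suppose that $Kr<1$ and that $\varphi^{r,Kr}$ fails somewhere in $M\in\mathcal{PS}(\Lambda)$. Interpret the three sorts as $D$, $W$, and the set of all certificates, with the evident meanings for $U$, $B$, $\mathbf 0$, and $\sqcup$. Let $G$ consist of the certificates whose error is eventually at most $r$, and $H$ of those whose error is eventually at most $Kr$. Then $\Sigma$ holds; the clause about $H$ uses $Kr<1$.

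By simultaneous induction, $\alpha_{G,H}$ defines $[\![\alpha^{r,Kr}]\!]$ and $\alpha_{H,G}$ defines $[\![\alpha^{Kr,r}]\!]$. For the conditional case, let $E$ and $F$ be the sets defined by the antecedent and consequent of $(\alpha\to\beta)^{r,Kr}$. Then
$$E-F=[\![\alpha^{Kr,r}]\!]-[\![\beta^{r,Kr}]\!],\qquad E\cap F=[\![\alpha^{r,Kr}]\!]\cap[\![\beta^{r,Kr}]\!].$$
So $(\alpha\to\beta)_{G,H}$ says that a member of $H$ covers $(E,F)$. By Lemma 4.1(b), this holds iff $e_n(E,F)\le Kr$ eventually. The case of $(\alpha\to\beta)_{H,G}$ is symmetric.

This structure can therefore be expanded to a model of $\tau$. Take those values of $t_1,\ldots,t_K$ that lie in $G$, and let $I$ consist of the joins of all sets of them. Then I2 and the $K$ instances of I1 hold, and I3 holds by Lemma 4.1(a). This is a model of (4), a contradiction. Hence $\varphi^{r,Kr}$ is valid, and it is provable by Theorem 3.3. ∎

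It remains to ask whether $K$ has a bound like that in Theorem 4.2. It does not, even if only one assumption is not universal. Let $T_0=0$ and $T_{\ell+1}=2^{T_\ell}$. The next proof applies to conditionals the technique of shortening inductive predicates, which goes back to Gentzen and Solovay. Compare the lower bounds of Statman (1979) and Orevkov (1979).

**Theorem 4.5:** *There are a finite theory $\Lambda$, a formula $\gamma$, and atomic sentences $\psi_1,\psi_2,\ldots$ with the following properties.*

*(a) $\gamma$ is the conjunction of two universal conditionals and one formula $\forall y\forall x\exists z\,\Box\alpha$, with $\alpha$ atomic.*

*(b) $\gamma\Rightarrow\Box\psi_\ell$ has a proof in AX of width at most $6$, with $O(\ell)$ lines and $2^{O(\ell)}$ symbols.*

*(c) Every $K$ that satisfies Theorem 4.4(b) for this formula is at least $T_\ell$.*

*Thus no elementary function of the size of the proof bounds the least suitable $K$.*

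**Proof:** Use a constant $0$, a binary function symbol $f$, and a unary predicate $Q$. Let $\Lambda$ consist of $Q(0)$ and
$$\forall x\forall y\;f(f(y,x),x)=f(y,f(x,0)).$$
Write $R(y,x,z)$ for $\Box(f(y,x)=z)$. Let $o$ be a variable, and let $\gamma$ be
$$\Box(o=0)\ \wedge\ \forall x\,\Box(Q(x)\Rightarrow Q(f(x,0)))\ \wedge\ \forall y\forall x\exists z\,R(y,x,z).$$
Put $t_0=0$, $t_{j+1}=f(0,t_j)$, and $\psi_\ell=Q(t_\ell)$.

For (b), I reason under the hypothesis $\gamma$. Define
$$\theta_0(x)=\Box Q(x),\qquad\theta_{i+1}(x)=\forall y\forall z\,(\theta_i(y)\wedge R(y,x,z)\Rightarrow\theta_i(z)).$$
I first derive $\theta_i(o)$ for all $i\le\ell$. D1 gives $\theta_0(o)$ and, using the second conjunct of $\gamma$, $\theta_1(o)$. Using $\Box(o=0)$ and the equation in $\Lambda$, it also gives
$$R(x,o,x')\wedge R(y,x,y')\wedge R(y,x',z)\Rightarrow R(y',x,z).\tag{5}$$

To derive $\theta_{i+2}(o)$, assume $\theta_{i+1}(x)$ and $R(x,o,x')$; we need $\theta_{i+1}(x')$. So assume also $\theta_i(y)$ and $R(y,x',z)$. By the third conjunct of $\gamma$, there is a $y'$ with $R(y,x,y')$. Then $\theta_{i+1}(x)$ gives $\theta_i(y')$. By (5), we have $R(y',x,z)$, so a second use of $\theta_{i+1}(x)$ gives $\theta_i(z)$, as required.

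Next I derive $\exists x\,(\theta_{\ell-j}(x)\wedge\Box(x=t_j))$ for $j=0,\ldots,\ell$. For $j=0$, take $x=o$. Given such an $x$ for $j<\ell$, choose $z$ with $R(o,x,z)$. From $\theta_{\ell-j}(x)$ and $\theta_{\ell-j-1}(o)$ we get $\theta_{\ell-j-1}(z)$, and D1 gives $\Box(z=t_{j+1})$. For $j=\ell$, a final use of D1 yields $\Box Q(t_\ell)$.

There are $O(\ell)$ steps, each an instance of one of finitely many derivation schemes, and $\theta_i$ has size $2^{O(i)}$. Only the uses of D1 contribute to the width. The widest is (5), with six variables. This proves (b).

For (c), take $D=\mathbb N$. In every world, interpret $0$ as zero and $f(y,x)$ as $y+2^x$, so that $t_\ell$ denotes $T_\ell$. Give $o$ the value zero. Take worlds $u=0,\ldots,T_\ell-1$, equally likely under every $\Pr_n$, and let $Q(x)$ hold at $u$ iff $x\le u$. All worlds satisfy $\Lambda$.

For each $x$, the implication $Q(x)\Rightarrow Q(x+1)$ fails in at most one world. So $\gamma$ holds with all labels equal to $r=1/T_\ell$. But $\psi_\ell$ fails in every world. If $K<T_\ell$, then $Kr<1$, and $(\gamma\Rightarrow\Box\psi_\ell)^{r,Kr}$ is false. ∎

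For a protocol designer, the distinction lies in the statement being proved. If the assumptions are universal and the conclusion is positive, she may use any reasoning available in the full logic, and need only keep track of the width. With existential assumptions such as the one in Theorem 4.5, a quantitative guarantee still exists, but a short qualitative proof does not ensure that it is useful.
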